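# Minimax Rates for Prediction Under Runtime Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a response can be predicted when training labels are selectively missing and some of the variables that explain the selection are unavailable at prediction time. Doubly robust learners have upper bounds for this problem, but the optimal rate has been unknown. We find the pointwise minimax exponent in Hölder models with a smooth design, for all dimensions and smoothness levels. The upper and lower bounds agree up to constants, except on one boundary where a logarithm remains. There are four regimes. Two correspond to known results on treatment effects, and two appear only when some confounders are withheld from the predictor. The optimal estimator combines nuisance estimates taken at different resolutions. It reaches the rate of regression with no missing labels under weaker conditions than earlier bounds require, and we show that these conditions are necessary.

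## 1 Introduction

### 1.1 Motivation

Labels are often recorded because someone chose to record them, and that choice may rest on information that a deployed model will never receive. Coston, Kennedy and Chouldechova [1] call this *runtime confounding*. The extra variables are privileged information in the sense of [2]: the learner may use them, but the predictor may not.

Ignoring these variables leaves a selection bias. Adjusting for them involves functions of many more arguments than the predictor has. We ask how much accuracy this adjustment must cost, and when it is free.

### 1.2 Problem setup

Let $X\in[0,1]^p$ be the runtime features and $Z\in[0,1]^q$ the privileged ones, with $p,q\ge1$. Write $W=(X,Z)$ and $d=p+q$. The response is $Y\in[-1,1]$, and $A\in\{0,1\}$ indicates whether it is recorded. We observe $n$ i.i.d. copies of $(W,A,AY)$ and assume that $Y$ and $A$ are independent given $W$. The target is
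$$\nu(x)=\mathbb E[Y\mid X=x].$$

**Example 1 (Selective labels).** Repayment $Y$ is seen only for approved loans. Officers approved loans using an application $X$ and an interview $Z$. An automated screening tool will see only the application.

**Example 2 (Counterfactual prediction).** Here $A$ is a treatment and $Y$ is the outcome under treatment. The confounders $Z$ appear in historical records, but regulation forbids their use in individual predictions.

Let $f$ be the density of $W$, and define
$$\pi(w)=\mathbb P(A=1\mid W=w),\quad \mu(w)=\mathbb E[Y\mid W=w],\quad g=f\pi,\quad m=g\mu .$$
The norm $\|\cdot\|_{C^\alpha}$ bounds the derivatives up to order $\lceil\alpha\rceil-1$, and the Hölder constant with exponent $\alpha-\lceil\alpha\rceil+1$ of the highest ones. Fix $\alpha,\beta,\gamma>0$ and $B\ge3$, and put
$$s=\min(\alpha,\beta),\qquad S=\max(\alpha,\beta).$$
The model $\mathcal P$ consists of the distributions with
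$$\|\pi\|_{C^\alpha},\ \|\mu\|_{C^\beta},\ \|\nu\|_{C^\gamma},\ \|g\|_{C^S}\le B,\qquad \pi,\ g\ge 1/B. \tag{1}$$

The condition on $g$ is our design assumption. For $\alpha\ge\beta$, it says, up to constants, that $f$ is bounded below and as smooth as $\pi$. For $\alpha<\beta$, it asks the density of the labeled covariates to be as smooth as $\mu$.

In both cases $f=g/\pi$ is $\alpha$-smooth and $m$ is $\beta$-smooth. Hence $\nu=\int f\mu\,dz/\int f\,dz$ is automatically $s$-smooth, and we assume $\gamma\ge s$ throughout. Constants in $\lesssim$ depend only on $\alpha,\beta,\gamma,p,q,B$, and $n$ is assumed to exceed such a constant.

### 1.3 Our contribution

Define
$$\kappa=\max\Big\{da+p\min(b,1/\gamma):\ 0\le a\le b,\ Sa+sb\le1\Big\}, \tag{2}$$
$$\frac1\rho=\max\Big\{2+\frac p\gamma,\ 1+\frac\kappa2\Big\}. \tag{3}$$
We prove that the minimax root mean squared error for $\nu(x_0)$ is of order $n^{-\rho}$, up to a logarithm on one boundary.

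When the first term of (3) is the maximum, we are in the *oracle regime*. The rate is then $n^{-\gamma/(2\gamma+p)}$, as if every label were observed. Otherwise the rate is set by one of three cases.

| Case | Condition | $\kappa$ |
|---|---|---|
| Smooth target | $\gamma\ge\alpha+\beta$ | $\dfrac d{\alpha+\beta}+\dfrac p\gamma$ |
| Balanced | $\gamma<\alpha+\beta,\ \ pS\le ds$ | $\dfrac{d+p}{\alpha+\beta}$ |
| Unbalanced | $\gamma<\alpha+\beta,\ \ pS>ds$ | $\dfrac dS\Big(1-\dfrac s\gamma\Big)+\dfrac p\gamma$ |

In the balanced regime the rate does not depend on the smoothness of the target. In the unbalanced regime it depends on $\alpha$ and $\beta$ separately, and not only on their sum. Outside the unbalanced regime, we also prove optimality for integrated squared error, which is equivalent to excess prediction risk.

To our knowledge, these are the first lower bounds for this problem that exceed the oracle one, and the last two regimes are new.

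## 2 Background and related work

### 2.1 Doubly robust regression

The method of [1] regresses the pseudo-outcome $\hat\mu(W)+A\{Y-\hat\mu(W)\}/\hat\pi(W)$ on $X$; see also [3]. Its error is bounded by the oracle error plus a product of nuisance errors. With nuisance estimates that are individually rate-optimal, the bound is
$$n^{-\gamma/(2\gamma+p)}+n^{-\alpha/(2\alpha+d)-\beta/(2\beta+d)}. \tag{4}$$
Undersmoothing the nuisance estimates on separate folds improves such remainders [3, 4, 5]. The benchmark for this approach is
$$n^{-\gamma/(2\gamma+p)}+n^{-(\alpha+\beta)/d}. \tag{5}$$

### 2.2 Higher-order estimation

Robins and coauthors developed higher-order estimators and lower bounds for the scalar $\mathbb E[Y]$, which corresponds to $p=0$ [6, 7, 8]. Under smoothness conditions on $g$, the reciprocal of the optimal exponent is $\max\{2,\,1+d/(2\alpha+2\beta)\}$.

The closest work is by Kennedy, Balakrishnan, Robins and Wasserman [9]. They study the treatment effect conditional on *all* confounders, which corresponds to $q=0$. Under conditions on estimating the covariate density, they obtain the reciprocal exponent
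$$\max\Big\{2+\frac p\gamma,\ 1+\frac p{2\gamma}+\frac d{2(\alpha+\beta)}\Big\} \tag{6}$$
with $p=d$.

Formula (6) fits both endpoints, so it is the natural guess for $0<p<d$. Our results confirm it when $\gamma\ge\alpha+\beta$. When $\gamma<\alpha+\beta$ and its second term is the larger one, the true rate is polynomially faster.

### 2.3 Additional related work

Treatment effects given a subset of the confounders are studied in [10, 11], under conditions that make nuisance estimation negligible. Localized higher-order estimators give upper bounds for dose-response curves [12]. Recent work on runtime confounding treats prediction sets [13] and reinforcement learning [14] by semiparametric methods.

Several of our tools are classical. Expanding a nonlinear functional around a pilot estimate, and estimating the polynomial terms scale by scale, goes back to [15, 16]. Keeping only some combinations of scales is the idea of sparse grids [17], and it is used for terms of order three and above in [6, 8]. Our lower bound compares random-sign mixtures, as in [7, 9]. The new elements are the interaction between the scales and a narrow window in $X$, and the hard instances that match it.

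## 3 Proposed method

Fix a test point $x_0$. We first reduce the problem to estimating integrals of products of densities. Let $K=\lceil 2d/\min(S,1)\rceil$, and split the data into equal folds numbered $0,\dots,K+2$.

**Localization.** Let $I\subset[0,1]^p$ be the dyadic cube of side $h=2^{-J}$ containing $x_0$. Let $r(x)$ list the monomials of degree below $\gamma$, in coordinates that map $I$ to the unit cube. Set
$$Q=h^{-p}\,\mathbb E\big[r(X)r(X)^\top 1_I(X)\big],\qquad R=h^{-p}\,\mathbb E\big[r(X)\nu(X)1_I(X)\big]=\int h^{-p}r\,1_I\,\frac{fm}{g}.$$
Since $f\ge1/B$, we have $\lambda_{\min}(Q)\ge\lambda_0$ for a known constant $\lambda_0>0$. Let $\hat Q$ be the empirical version of $Q$ on fold 0. Given an estimate $\hat R$, we output
$$\hat\nu(x_0)=r(x_0)^\top\hat Q^{-1}\hat R\quad\text{if }\lambda_{\min}(\hat Q)\ge\lambda_0/2, \tag{7}$$
and zero otherwise.

**Removing the denominator.** Let $\hat g$ be the histogram estimate of $g$ on fold 0, with cubes of side $2^{-\lfloor\log_2(n)/(4d)\rfloor}$, clipped to $[1/B,B]$. The binomial theorem gives
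$$\frac1g=\sum_{i=0}^K(-1)^i\binom{K+1}{i+1}\frac{g^i}{\hat g^{\,i+1}}+\frac{(1-g/\hat g)^{K+1}}g. \tag{8}$$
After dropping the last term, each coordinate of $R$ is a sum of integrals
$$\Psi=\int\omega\,u_1\cdots u_k,\qquad 2\le k\le K+2, \tag{9}$$
where $u_1=f$, $u_2=m$ and $u_3=\dots=u_k=g$. The weight $\omega$ is known given fold 0 and satisfies $|\omega|\lesssim h^{-p}1_I(x)$.

**Blocks.** Let $\Pi_l(w,w')$ be the kernel of the $L^2$ projection onto functions that are polynomials of degree at most $\lceil S\rceil$ on each dyadic cube of side $2^{-l}$. Define $\hat u_{t,l}(w)$ as the average over fold $t$ of $y\,\Pi_l(w,W)$, where $y=1$ for $t=1$, $y=AY$ for $t=2$, and $y=A$ for $t\ge3$. Then $\mathbb E\hat u_{t,l}=\Pi_lu_t$.

The coarsest level we use is $j_0=\lceil\log_2(n)/d\rceil$, at which a cube holds about one observation. Put
$$\hat D_{t,j_0}=\hat u_{t,j_0},\qquad \hat D_{t,l}=\hat u_{t,l}-\hat u_{t,l-1}\quad(l>j_0).$$
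For $\mathbf l=(l_1,\dots,l_k)$ with all $l_t\ge j_0$, define the *block*
$$\hat\Psi_{\mathbf l}=\int\omega\prod_{t=1}^k\hat D_{t,l_t}.$$
Call an entry $l_t$ *fine* if $l_t>j_0$. The expectations of all the blocks sum to $\Psi$. It remains to choose which blocks to keep.

### 3.1 A naive approach: one fine factor at a time

Let $j_\infty=\max\{j_0,\lceil\log_2(n)/s\rceil\}$. Let $\Lambda_1$ contain the indices with at most one fine entry and no entry above $j_\infty$. The simplest choice is to estimate $\Psi$ by $\sum_{\mathbf l\in\Lambda_1}\hat\Psi_{\mathbf l}$.

**Proposition 1.** *With this choice and $J=\lceil\log_2(n)/(2\gamma+p)\rceil$, the root mean squared error of (7) is at most a constant times (5), uniformly over $\mathcal P$ and $x_0$.*

The proof is in Appendix A.1. This recovers the undersmoothing benchmark and shows what limits it. The functions $f$ and $m$ may oscillate together at scales below the spacing of the data, and every block that could detect this has been discarded.

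### 3.2 Our main proposal: Cross-Scale Regression

Let $\mathcal M$ be the set of indices with at least two fine entries. For any index $\mathbf l$, let $t^*$ be the position of a largest entry, and define
$$\eta_{\mathbf l}=2^{-sl_{t^*}}\prod_{t\ne t^*:\ l_t>j_0}2^{-Sl_t},\qquad 
\sigma_{\mathbf l}^2=\frac{2^{p\min(l_{t^*},J)}}{n}\prod_{t\ne t^*}2^{d(l_t-j_0)}. \tag{10}$$
For $\mathbf l\in\mathcal M$, these bound the absolute mean and the variance of the block, up to constants. *Cross-Scale Regression* (CSR) keeps a block when its possible signal is at least its noise.

> **Algorithm 1: Cross-Scale Regression**
>
> **Input:** the data, the parameters $\alpha,\beta,\gamma,B$, and a test point $x_0$.
>
> **Process:**
> 1. Set $J=\lceil\rho\log_2(n)/\gamma\rceil$. Compute $\hat Q$ and $\hat g$ on fold 0.
> 2. For each integral (9), form the finite set $\Lambda_2=\{\mathbf l\in\mathcal M:\sigma_{\mathbf l}\le\eta_{\mathbf l}\}$.
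> 3. Estimate the integral by $\sum_{\mathbf l\in\Lambda_1\cup\Lambda_2}\hat\Psi_{\mathbf l}$. Add these estimates to obtain $\hat R$.
>
> **Output:** $\hat\nu(x_0)$ from (7).

Call the parameters *critical* if $pS=ds$, $\gamma<\alpha+\beta$ and $1/\rho=1+\kappa/2$.

**Theorem 1.** *For non-critical parameters, CSR satisfies*
$$\sup_{P\in\mathcal P}\ \sup_{x_0\in[0,1]^p}\mathbb E\big(\hat\nu(x_0)-\nu(x_0)\big)^2\lesssim n^{-2\rho}.$$
*For critical parameters, the bound holds with an extra factor $\log^2n$. The same bounds hold for $\mathbb E\int(\hat\nu-\nu)^2$.*

The proof is in Appendix A.2. To see why different scales must be paired, take $k=2$. If $\omega$ were constant, blocks with unequal levels would vanish by orthogonality. A window narrower than the cubes destroys this orthogonality, so those blocks carry signal. However, the variance bound in (10) stops growing once the window is narrower than the finest cubes of the block. This is the source of the gain over (6).

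Concretely, write $\varepsilon=n^{-\rho}$. A block with side lengths $\varepsilon^a\ge\varepsilon^b$ has signal at most $\varepsilon^{Sa+sb}$ and variance at most $n^{-2}\varepsilon^{-da-p\min(b,1/\gamma)}$, up to constants. Program (2) finds the noisiest block whose signal cannot be ignored.

### 3.3 A matching lower bound

**Theorem 2.** *For every $x_0\in[0,1]^p$,*
$$\inf_{\hat\nu}\sup_{P\in\mathcal P}\mathbb E\big(\hat\nu(x_0)-\nu(x_0)\big)^2\gtrsim n^{-2\rho}.$$
*The same bound holds for $\mathbb E\int(\hat\nu-\nu)^2$ in the oracle, smooth-target and balanced regimes. These statements remain true on the submodel with $g\equiv1/2$. If $\alpha\ge\beta$, they also remain true on the submodel with $f\equiv1$.*

The proof is in Appendix A.3. It gives $\pi$ and $\mu$ the same random oscillation, and hides the value of $\nu$ in their relative sign.

## 4 Applications

### 4.1 How many confounders can be withheld for free?

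Take $\alpha=\beta=\gamma$, so that the target has no extra smoothness. These parameters are balanced and never critical, because $p<d$. Substituting in (3) gives the following.

**Corollary 1.** *If $\alpha=\beta=\gamma$, the pointwise and integrated minimax risks are of order $n^{-2\rho}$, where*
$$\rho=\min\Big\{\frac{\beta}{2\beta+p},\ \frac{4\beta}{4\beta+2p+q}\Big\}.$$
*The oracle rate is attainable if and only if $q\le4\beta+2p$.*

For comparison, bound (4) reaches the oracle rate only when $q\le2\beta+p$, and bound (5) only when $q\le4\beta+p$. The table gives root mean squared error exponents for one example from each regime. Larger is better.

| Regime | $(\alpha,\beta,\gamma,p,q)$ | Bound (4) | Bound (5) | Minimax | Oracle |
|---|---|---|---|---|---|
| Oracle | $(1,1,1,2,8)$ | 0.167 | 0.200 | **0.250** | 0.250 |
| Smooth target | $(1,1,4,2,12)$ | 0.125 | 0.143 | **0.211** | 0.400 |
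| Balanced | $(1,1,1,2,12)$ | 0.125 | 0.143 | **0.200** | 0.250 |
| Unbalanced | $(5,1,4,16,44)$ | 0.088 | 0.100 | **0.133** | 0.167 |

When $\alpha\ge\beta$, Theorem 2 holds with $f$ known. Additional samples of $W$ alone therefore cannot improve these exponents.

### 4.2 Treatment effects given a subset of the confounders

Suppose we observe $(W,A,Y(A))$, with potential outcomes in $[-1,1]$ that are independent of $A$ given $W$. Let $\mu_i(w)=\mathbb E[Y(i)\mid W=w]$ and $\tau(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$.

**Corollary 2.** *Let $\alpha\ge\beta$ and $\gamma\ge\beta$. Consider the model in which $\|f\|_{C^\alpha}$, $\|\pi\|_{C^\alpha}$, $\|\mu_0\|_{C^\beta}$, $\|\mu_1\|_{C^\beta}$ and $\|\tau\|_{C^\gamma}$ are at most $B$, and $f,\pi,1-\pi\ge1/B$. The upper and lower rates of Theorems 1 and 2 hold for estimating $\tau$.*

Only the contrast needs to be $\gamma$-smooth. The proof is in Appendix A.4.

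## 5 Discussion and impact statement

We have identified the pointwise minimax exponent under runtime confounding throughout model (1), and with it the exact condition for reaching the oracle exponent.

Three questions remain. We have not determined the logarithmic factor for critical parameters. In the unbalanced regime, our lower bound is pointwise, and the integrated risk may be smaller. We also do not determine the rate when $g$ is rougher than (1) allows, which includes the case of uniform covariates with $\alpha<\beta$.

CSR uses the smoothness parameters, and its constants are not tuned for practice. Any use in decisions about people also depends on the recorded variables fully explaining the selection, which the observed data cannot verify.

## Appendix A: Theoretical results

Write $\operatorname{rms}(T)=(\mathbb E|T|^2)^{1/2}$. The kernel $\Pi_l(w,w')$ is $O(2^{dl})$, and it vanishes unless $w$ and $w'$ lie in the same level-$l$ cube. Thus $\Pi_l$ is bounded on $L^\infty$, uniformly in $l$. Since it reproduces polynomials on each cube, Taylor's theorem gives
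$$\|u-\Pi_lu\|_\infty\lesssim 2^{-ls'}\|u\|_{C^{s'}},\qquad s'\in\{s,S\}. \tag{11}$$

### A.1 Proof of Proposition 1

We prove a more general bound. Suppose each integral (9) is estimated by summing the blocks in $\Lambda_1\cup\Lambda'$, for a finite deterministic set $\Lambda'\subset\mathcal M$. We claim that
$$\operatorname{rms}\big(\hat\nu(x_0)-\nu(x_0)\big)\lesssim h^\gamma+(nh^p)^{-1/2}+\sum_{k=2}^{K+2}\Big(\sum_{\mathbf l\in\Lambda'}\sigma_{\mathbf l}+\sum_{\mathbf l\in\mathcal M\setminus\Lambda'}\eta_{\mathbf l}\Big), \tag{12}$$
where the index sets depend on $k$.

**The local fit.** Taylor's theorem gives a bounded vector $\vartheta$ with $|\nu-r^\top\vartheta|\lesssim h^\gamma$ on $I$. Hence $|R-Q\vartheta|\lesssim h^\gamma$.

Also $\mathbb E\|\hat Q-Q\|^2\lesssim(nh^p)^{-1}$. By Markov's inequality, the condition in (7) fails with probability $O((nh^p)^{-1})$, and the error is then at most one. When the condition holds, we use
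$$\hat Q^{-1}\hat R-\vartheta=\hat Q^{-1}\big[(\hat R-R)+(R-Q\vartheta)+(Q-\hat Q)\vartheta\big].$$
So the left side of (12) is at most a constant times $h^\gamma+(nh^p)^{-1/2}+\operatorname{rms}(\hat R-R)$.

**The pilot.** Put $\zeta=\min(S,1)/(4d)\le1/8$. The histogram has bias $O(n^{-\zeta})$, and its cubes have volume at least $n^{-1/4}$. By Hoeffding's inequality and a union bound, all cube frequencies are within $n^{-3/8}$ of their means, except with probability $O(1/n)$. On this event, $\|\hat g-g\|_\infty\lesssim n^{-\zeta}$.

The ratio $g/\hat g$ is always bounded, and $2\zeta K\ge1$. Therefore $\mathbb E\|1-g/\hat g\|_\infty^{2(K+1)}\lesssim1/n$. Dropping the last term of (8) contributes $O(n^{-1/2})$ to $\operatorname{rms}(\hat R-R)$.

**The bias of the blocks.** Condition on fold 0. The other folds are independent, so
$$\mathbb E\hat\Psi_{\mathbf l}=\int\omega\prod_t\mathbb E\hat D_{t,l_t}.$$
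By (11), the series $\sum_l\mathbb E\hat D_{t,l}$ converges absolutely and uniformly to $u_t$. Hence $\Psi=\sum_{\mathbf l}\mathbb E\hat\Psi_{\mathbf l}$.

All the factors $u_t$ are $s$-smooth, and all but at most one are $S$-smooth. The resulting bound on a block is largest when exponent $s$ is assigned to its largest level. Since $\int|\omega|\lesssim1$, we get $|\mathbb E\hat\Psi_{\mathbf l}|\lesssim\eta_{\mathbf l}$ for $\mathbf l\in\mathcal M$. The omitted blocks with one fine entry contribute $O(2^{-sj_\infty})=O(1/n)$.

**The variance of the blocks.** The sum over $\Lambda_1$ telescopes into $2k+1$ terms of the form $\pm\int\omega\prod_t\hat u_{t,l_t}$, each with at most one fine level. By Lemma 1, its standard deviation is $O((nh^p)^{-1/2})$.

Any other block is a signed sum of at most $2^k$ integrals of products of the $\hat u$'s, with levels $l_t$ or $l_t-1$, all at least $j_0$. By Lemma 1, its standard deviation is $O(\sigma_{\mathbf l})$. Minkowski's inequality now gives (12).

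For the proposition, take $\Lambda'=\emptyset$. Summing geometric series gives $\sum_{\mathcal M}\eta_{\mathbf l}\lesssim2^{-(S+s)j_0}\le n^{-(\alpha+\beta)/d}$. ∎

### A.2 Proof of Theorem 1

Put $\varepsilon=n^{-\rho}=2^{-L}$, so that $J=\lceil L/\gamma\rceil$. By (3), the first two terms in (12) are $O(\varepsilon)$. With $\Lambda'=\Lambda_2$, it remains to bound $\sum_{\mathcal M}\min(\eta_{\mathbf l},\sigma_{\mathbf l})$ for each $k$.

**Solving (2).** Write $F(a,b)=da+p\min(b,1/\gamma)$ and $a_0=1/(\alpha+\beta)$. Every maximizer has $Sa+sb=1$, since otherwise both coordinates could be increased by the same amount. On this edge, $b$ ranges over $[a_0,1/s]$, and the slope of $F$ in $b$ is
$$-ds/S+p\,1\{b<1/\gamma\}.$$
Thus $(a_0,a_0)$ is a maximizer in the smooth-target and balanced cases. In the unbalanced case the maximizer is $\big((1-s/\gamma)/S,\,1/\gamma\big)$. This verifies the table in Section 1.3.

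The set $\mathcal S$ of maximizers is a single point, unless $pS=ds$ and $\gamma<\alpha+\beta$, in which case it is a bounded segment.

**Exactly two fine entries.** Write their values as $aL\le bL$. Each pair of values comes from at most $k^2$ indices. Let $\chi=1/\rho-1-\kappa/2\ge0$. Since $2^{dj_0}\ge n$,
$$\eta_{\mathbf l}=\varepsilon\,2^{-L(Sa+sb-1)},\qquad \sigma_{\mathbf l}\lesssim n^{-1}2^{LF(a,b)/2}=\varepsilon\,2^{-L\{\chi+(\kappa-F(a,b))/2\}}.$$
Hence $\min(\eta_{\mathbf l},\sigma_{\mathbf l})\lesssim\varepsilon\,2^{-LG_\chi(a,b)}$, where
$$G_\chi(a,b)=\max\big\{Sa+sb-1,\ \chi+(\kappa-F(a,b))/2\big\}\ge G_0(a,b).$$

The function $G_0$ is a maximum of three affine functions. On the cone $0\le a\le b$, it is nonnegative and vanishes exactly on $\mathcal S$. Hoffman's bound [18] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. So $G_0\ge c\operatorname{dist}(\cdot,\mathcal S)$ on the cone, for some $c>0$.

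These blocks therefore contribute at most a constant times
$$\varepsilon\sum_{\mathbf j\in\mathbb Z^2}2^{-c\operatorname{dist}(\mathbf j,\,L\mathcal S)}.$$
This is $O(\varepsilon)$ when $\mathcal S$ is a point, and $O(\varepsilon L)$ when it is a segment.

If $\chi>0$, then $G_\chi$ is continuous and positive on the cone and tends to infinity, so it has a minimum $c'>0$. Using $G_\chi\ge(G_0+c')/2$ gains a factor $\varepsilon^{c'/2}$, which absorbs $L$. The logarithm thus remains only for critical parameters.

**Three or more fine entries.** Put $\iota=j_0/L$ and $e=\sum_t(l_t-j_0)/L$. Since $\kappa\ge da_0$,
$$\iota\ge\frac1{\rho d}\ge\frac1d+\frac{a_0}2. \tag{13}$$
Suppose that $\eta_{\mathbf l}\ge\varepsilon^{1+S/d}$. By (10),
$$(2S+s)\iota+se\le1+S/d.$$
Substituting $1=(S+s)a_0$ and applying (13) to the term $2S\iota$ gives $s(\iota+e)\le sa_0-S/d$. In particular,
$$\iota+e\le a_0-1/d.$$
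The largest level is at most $(\iota+e)L\le a_0L$. Therefore
$$\sigma_{\mathbf l}^2\lesssim n^{-2}\,2^{L\{d(\iota+e)+p\min(a_0,1/\gamma)\}}\le n^{-2}\,2^{L(F(a_0,a_0)-1)}\le\varepsilon^3,$$
where the last step uses $F(a_0,a_0)\le\kappa$ and $n^{-2}\le\varepsilon^{2+\kappa}$.

So every block with three or more fine entries satisfies $\min(\eta_{\mathbf l},\sigma_{\mathbf l})\lesssim\varepsilon^{1+c_0}$, where $c_0=\min(1/2,S/d)$. Taking a weighted geometric mean with the bound $\eta_{\mathbf l}$ gives
$$\min(\eta_{\mathbf l},\sigma_{\mathbf l})\lesssim\varepsilon\,\eta_{\mathbf l}^{c_0/(1+c_0)}.$$
The right side sums to $O(\varepsilon)$.

This proves the pointwise bound. Integrating over $x_0$ gives the integrated bound. ∎

### A.3 Proof of Theorem 2

**Two families of distributions.** Under a reference law $P_0$, let $W$ be uniform, $A$ a fair bit and $Y$ a fair sign, all independent. Let $u,v$ be small functions on $[0,1]^d$ with $\int u\,dz=\int v\,dz=0$ for every $x$. Consider the following densities of the observed data relative to $P_0$.

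(a) The density $1+(1-A)u+AYv$ gives
$$g=\tfrac12,\quad f=1+\tfrac u2,\quad\pi=\frac1{2+u},\quad\mu=v,\quad\nu=\tfrac12\int uv\,dz.$$

(b) The density $1+(2A-1)u+AYv(1-u^2)$ gives
$$f=1,\quad g=\pi=\frac{1+u}2,\quad\mu=v(1-u),\quad\nu=-\int uv\,dz.$$

Both are realized by drawing $Y\in\{\pm1\}$ with mean $\mu(W)$, independently of $A$ given $W$.

We will construct $U$ and $V$ with $\|U\|_{C^S},\|V\|_{C^s}\lesssim c$ and $\|\int UV\,dz\|_{C^\gamma}\lesssim c^2$, where $c$ is a small constant. Take $(u,v)=(U,V)$ if $\alpha\ge\beta$, and $(u,v)=(V,U)$ otherwise. For small $c$, family (a) lies in $\mathcal P$, and so does family (b) when $\alpha\ge\beta$. The rest of the proof applies to either family.

To check Hölder norms we use a standard scaling fact. If $\ell\le1$, and the derivatives of each order $i\le\lceil s'\rceil$ of a function are $O(\ell^{s'-i})$, then its $C^{s'}$ norm is $O(1)$.

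**Bumps.** Fix a smooth $\psi$ supported in $(0,1)^q$, with $\int\psi=0$ and $\int\psi^2=1$. Fix a smooth $\varphi$ supported in $[-1,1]^p$, with
$$\varphi(0)=1,\qquad\sum_{j\in\mathbb Z^p}\varphi(x-j)^2=1.$$
To obtain $\varphi$, take a smooth bump that is positive exactly on $(-1,1)^p$, and divide it by the square root of the sum of its squared integer translates.

For a width $H$ and signs $\theta_i$, put
$$\Theta(x)=\sum_i\theta_i\,\varphi\big((x-x_i)/H\big).$$
For the pointwise bound, use the single center $x_0$. For the integrated bound, use $\asymp H^{-p}$ centers on a grid of spacing $6H$, with all supports inside the unit cube.

**Reduction to testing.** Let $\varepsilon=n^{-\rho}$. For each $\theta$ we construct a mixture $\bar P_\theta$ of $n$-sample laws from $\mathcal P$. All its components have the same target $\nu=\Delta\Theta$, where $|\Delta|\asymp c^2\varepsilon$ does not depend on $\theta$. We show that changing one sign gives Kullback–Leibler divergence at most one.

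By Pinsker's inequality, any rule then misidentifies each uniformly drawn sign with probability at least $(1-2^{-1/2})/2$. Apply this to the sign that best fits $\hat\nu$, either at $x_0$ or in $L^2$ on the corresponding bump. A mistake costs $\gtrsim\Delta^2$ pointwise, or $\gtrsim\Delta^2H^p$ on the bump. Summing over the bumps gives the claimed bounds. This is the Le Cam–Assouad argument [19].

**The oracle regime.** Let $H=\varepsilon^{1/\gamma}$, $U=c\psi(z)$ and $V=c\varepsilon\Theta(x)\psi(z)$. The norm bounds hold because $\varepsilon=H^\gamma\le H^s$. No mixing is needed. The densities are bounded below, so changing one sign gives divergence $\lesssim c^2n\varepsilon^2H^p=c^2$.

**The other regimes.** Now $1/\rho=1+\kappa/2>2+p/\gamma$. Let $(a,b)$ be the maximizer given in Appendix A.2, and put $b'=\min(b,1/\gamma)$, so that $\kappa=da+pb'$. The inequality $1+\kappa/2\ge2+pb'$ rearranges to $da\ge1+\kappa/2$.

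Choose a power of two $\delta\in(\varepsilon^a/2,\varepsilon^a]$, and set $H=\varepsilon^{b'}$. Then
$$n\delta^d\le1,\qquad\varepsilon^b\le\min(2\delta,H),\qquad\varepsilon\le H^\gamma. \tag{14}$$

Partition $\{0,\dots,\delta^{-1}-1\}^q$ into $2^p$ sets of equal size, labeled by $\{0,1\}^p$. For each $j\in\mathbb Z^p$, and each $j'$ in the set labeled $j\bmod2$, define
$$\Phi_{jj'}(x,z)=\varphi(x/\delta-j)\,\psi(z/\delta-j').$$
This function vanishes outside the cell $\delta(j+(-1,1)^p)\times\delta(j'+(0,1)^q)$. The cells are disjoint, because two cells that share $j'$ have values of $j$ with equal parities. By (14), each cell has volume at most $2^p/n$. We intersect all cells with the unit cube and discard the empty ones.

With independent fair signs $\xi_{jj'}$, let $\Xi=\sum\xi_{jj'}\Phi_{jj'}$. For every $x$ and every choice of signs,
$$\int\Xi\,dz=0,\qquad\int\Xi^2\,dz=2^{-p}\sum_j\varphi(x/\delta-j)^2=2^{-p}.$$
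Set
$$U=c\,\delta^S\,\Xi,\qquad V=c\,\varepsilon^{sb}\,\Theta\,\Xi.$$
Then
$$\int UV\,dz=c^22^{-p}\delta^S\varepsilon^{sb}\,\Theta,$$
which does not depend on $\xi$. Also $\delta^S\varepsilon^{sb}\asymp\varepsilon$, because $Sa+sb=1$. The three norm bounds follow from (14) and the scaling fact, applied at scales $\delta$, $\varepsilon^b$ and $H$ respectively. Let $\bar P_\theta$ be the mixture over $\xi$.

Each cell meets at most one bump of $\Theta$. This is immediate with one center. In the smooth-target and balanced regimes it also holds for the grid, because $a=b$ implies $H\ge\delta$.

On each cell, the density in (a) or (b) is therefore $1+\xi_{jj'}(T+\theta_iT')$, where $T$ comes from $U$ and $T'$ comes from $V$. On cells that meet no bump, $T'=0$. In (b) we use that $u^2$ does not depend on the signs.

Both $T$ and $T'$ have $P_0$-mean zero, since $\int\psi=0$ and $Y$ is a fair sign. They are orthogonal, since exactly one of them contains $Y$. On every cell, $\|T\|^2\lesssim c^2\delta^{2S+d}$. The sum of $\|T'\|^2$ over the cells meeting one bump is $\lesssim c^2\varepsilon^{2sb}H^p$.

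By Lemma 2, changing one sign $\theta_i$ gives divergence at most a constant times
$$c^4n^2\,\delta^{2S+d}\,\varepsilon^{2sb}H^p\le c^4n^2\varepsilon^{2+\kappa}=c^4.$$
Choosing $c$ small completes the proof. ∎

### A.4 Proof of Corollary 2

For arm $i\in\{0,1\}$, let $g_i=f\,\mathbb P(A=i\mid W=\cdot)$ and $m_i=g_i\mu_i$. Each $g_i$ is $\alpha$-smooth and bounded below, and each $m_i$ is $\beta$-smooth.

The local moment vector of $\tau$ is $R_1-R_0$, where $R_i=\int h^{-p}r\,1_I\,fm_i/g_i$. Estimate each $R_i$ by Algorithm 1, with a larger constant in place of $B$. Our bound on $\hat R-R$ never used the smoothness of $\nu$, so it applies to both arms. The local-fit step of Appendix A.1, applied to $\tau$, gives the upper bound.

For the lower bound, use family (b) with $Y(1)=Y$ and $Y(0)=0$. ∎

### A.5 Lemmas about products and mixtures

**Lemma 1.** *Let $\omega$ be fixed, with $|\omega|\lesssim h^{-p}1_I(x)$. For any levels $l_1,\dots,l_k\ge j_0$,*
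$$\operatorname{Var}\Big(\int\omega\prod_t\hat u_{t,l_t}\Big)\lesssim\sigma_{\mathbf l}^2.$$

*Proof.* The means $\bar u_t=\mathbb E\hat u_{t,l_t}$ are bounded. Since $|y|\le1$ and $f$ is bounded, the covariance function $C_t$ of $\hat u_{t,l_t}$ satisfies
$$|C_t(w,w')|\lesssim2^{d(l_t-j_0)}\,1\{w,w'\text{ share a level-}l_t\text{ cube}\}+1/n. \tag{15}$$
By independence of the folds, the variance equals
$$\iint\omega(w)\omega(w')\Big[\prod_t\big(\bar u_t(w)\bar u_t(w')+C_t(w,w')\big)-\prod_t\bar u_t(w)\bar u_t(w')\Big]dw\,dw'.$$

Expand the product and apply (15). Group the terms by the set $E$ of factors that contribute an indicator. Terms with $E=\emptyset$ contain a factor $1/n$, so they total $O(1/n)$.

For $E\ne\emptyset$, let $l$ be the largest level in $E$, attained at $t'$. Choose $t'=t^*$ if $t^*\in E$. The integral of $|\omega|$ over any level-$l$ cube is at most a constant times
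$$2^{pJ}\,2^{-p\max(l,J)}\,2^{-ql}=2^{-dl}\,2^{p\min(l,J)}.$$
Since $\int|\omega|\lesssim1$, the terms for $E$ are at most a constant times
$$2^{-dj_0}\,2^{p\min(l,J)}\prod_{t\in E\setminus\{t'\}}2^{d(l_t-j_0)}\le\sigma_{\mathbf l}^2.$$
The number of terms is bounded, which proves the lemma. ∎

The next lemma is a variant of the mixture bound in [7].

**Lemma 2.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be finitely many disjoint sets with $0<P_0(\mathcal C_j)\le C_0/n$. Let $T_j,T_j'$ be supported on $\mathcal C_j$, have mean zero and be orthogonal in $L^2(P_0)$, and satisfy $|T_j|+|T_j'|\le1/2$. For a sign vector $\theta$, let $\bar P_\theta$ be the mixture, over independent fair signs $\xi_j$, of the $n$-fold products of the laws with $P_0$-density*
$$1+\sum_j\xi_j(T_j+\theta_jT_j').$$
*Then, with norms in $L^2(P_0)$,*
$$\mathrm{KL}(\bar P_\theta\,\|\,\bar P_{\theta'})\le16\,e^{3C_0/2}\,n^2\sum_{j:\ \theta_j\ne\theta_j'}\|T_j\|^2\|T_j'\|^2.$$

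*Proof.* The cell probabilities do not depend on $\xi$ or $\theta$. Condition on the assignment of observations to cells. The cells are then independent, so their divergences add, and only those with $\theta_j\ne\theta'_j$ contribute.

Consider one such cell, with probability $\lambda$, containing observations $o_1,\dots,o_N$. Relative to the conditional reference law, their two possible joint densities are
$$\ell_\pm=\frac12\sum_{\xi=\pm1}\prod_{i=1}^N\big(1+\xi(T\pm T')(o_i)\big)\ge2^{-N}.$$
Expanding the products gives
$$\ell_+-\ell_-=2\sum_{E,E'}\ \prod_{i\in E}T(o_i)\prod_{i\in E'}T'(o_i),$$
where $E,E'$ range over disjoint subsets of $\{1,\dots,N\}$ of odd size. The summands are orthogonal, because $1,T,T'$ are orthogonal on the cell.

Put $x=\|T\|^2/\lambda$ and $x'=\|T'\|^2/\lambda$, so that $x+x'\le1/4$. Both $E$ and $E'$ are nonempty. Marking one element of each shows that
$$\sum_{E,E'}x^{|E|}x'^{|E'|}\le N(N-1)\,xx'\,(1+x+x')^{N-2}.$$
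The $\chi^2$ divergence in either direction, which bounds the Kullback–Leibler divergence, is therefore at most
$$16\,xx'\,N(N-1)\,(5/2)^{N-2}.$$
Finally, $N\sim\mathrm{Bin}(n,\lambda)$, so
$$\mathbb E\big[N(N-1)(5/2)^{N-2}\big]=n(n-1)\lambda^2(1+3\lambda/2)^{n-2}\le n^2\lambda^2e^{3C_0/2}.$$
Summing over the cells proves the lemma. ∎
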